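# PAC-Bayesian Symmetrization for Arbitrary Input Actions and Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant models often generalize better than unconstrained ones. Beck and Ochs gave a PAC-Bayesian explanation that allows non-compact groups and non-invariant inputs, but it needs a free action, measurable orbit representatives and a convex loss. We remove these three requirements. For any group acting measurably on the inputs and affinely on finite-dimensional outputs, we construct an operator that makes predictors equivariant. It preserves the risk for all semicontinuous invariant losses at once, and it does not increase the KL divergence. The construction needs one non-degeneracy condition, which we prove to be necessary. This condition is automatic for isometric output actions and for full-dimensional label noise. We also show that symmetrization improves an entire optimized PAC-Bayes bound in conditional expectation, including its empirical term. The theorem of Beck and Ochs follows as a special case.

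## 1. Introduction

In many learning problems, transforming the input changes the correct output in a known way. Rotating a molecule, for example, rotates the forces on its atoms. The benefit of building such a symmetry into a model was established for compact groups and invariant data distributions by Lyle et al. (2020) and Elesedy & Zaidi (2021). Beck & Ochs (2026, Theorem 4.3) dispensed with compactness and invariance. In exchange, they assume that (i) the action on the inputs is free, (ii) orbit representatives can be chosen measurably, and (iii) the loss is convex.

Each assumption excludes basic examples. Regarding (i), relabeling the vertices of a graph is not a free action, because graphs have automorphisms. Regarding (ii), the shift on $\mathbb R^{\mathbb Z}$ has no Borel set of representatives. Under Gaussian white noise, the translates of such a set would partition the space, up to null sets, into infinitely many sets of equal probability. Regarding (iii), the $0$-$1$ loss is not convex. There is also a gap in the conclusion. A smaller complexity term need not give a smaller bound when the posterior depends on the sample (Example 5.1).

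In this work, we replace integration over orbits by a projection. We embed the predictions into a Hilbert space, project orthogonally onto the equivariant maps, and show that the result is the embedding of a randomized predictor. No measure on the group and no quotient space are involved.

This yields a symmetrization theorem for arbitrary input actions and non-convex losses (Theorem 4.1), under a condition that is both sufficient and necessary (Theorem 4.4). It also yields an exact identity between the optimized bounds before and after symmetrization. To our knowledge, this identity is new even for finite groups.

### 1.1. Related Work

PAC-Bayes bounds go back to McAllester, and we use the form in McAllester (2003). Our second bound is a variant of that of Catoni (2007), with a logarithmic empirical term as in the betting bounds of Jang et al. (2023). We claim no novelty for this inequality itself. Aladrah & Anselmi (2026) and Honavar et al. (2026) reduce the KL term by identifying parameters that describe the same predictor. Bokov et al. (2026) compare optimized bounds through partition functions in learning with privileged information.

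For compact groups and invariant inputs, averaging is an orthogonal projection (Elesedy & Zaidi, 2021) and a conditional expectation (Chen et al., 2020). These two observations are our starting point. Without invariance, Haar averaging is in general only an oblique projection (Christie & Aston, 2024). Randomized equivariant predictors are studied by Bloem-Reddy & Teh (2020), Cornish (2024) and Lawrence et al. (2025). The latter two construct them from an equivariant random group element, which need not exist in our setting. The generalization theorem of Lawrence et al. concerns the squared loss, proper actions and invariant inputs. Orbanz (2024) studies invariant kernel mean embeddings, and obtains equivariant kernels for amenable groups and invariant input distributions.

The closest result is that of Beck & Ochs (2026), whose scheme of pushing prior and posterior through an operator we follow. If the group acts trivially on the outputs, our operator reduces to classical conditioning on the invariant $\sigma$-algebra, as in the Rao–Blackwell theorem. The difficulty lies in non-trivial output actions. Without a canonical pose, predictions at different points of an orbit have no common coordinates in which to condition.

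### 1.2. Preliminaries and Notations

Let $\mathcal G$ be any group. It acts by Borel maps on a standard Borel space $\mathcal X$, and on $\mathbb R^d$ by affine maps $g\cdot a=A_ga+t_g$. Actions on products are diagonal. The output space $\mathcal Y\subset\mathbb R^d$ is invariant and locally closed, that is, open in its closure. Passing to its affine hull, we assume that it lies in no affine hyperplane. Examples are intervals, spheres, and finite label sets, viewed as the vertices of a simplex. The data $(X,Y)$ take values in $\mathcal X\times\mathcal Y$, and $(X_i,Y_i)_{i\le n}$ are i.i.d. copies. The law $\mathbb P_X$ is arbitrary.

Let $\mathcal P(\mathcal Y)$ be the Polish space of probability measures on $\mathcal Y$. A *predictor* is a probability kernel, that is, a Borel map $f:\mathcal X\to\mathcal P(\mathcal Y)$. Functions are identified with Dirac kernels. A kernel is *equivariant* if $f(g\cdot x)=g_*f(x)$ for all $g$ and all $x$. A *hypothesis class* $\mathcal H$ is a measurable space of predictors for which $(f,x)\mapsto f(x)$ is jointly measurable.

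A *loss* is a Borel function $\ell(x,a,y)\in[0,\infty)$ of the input, the prediction and the label. We call it *convex* if $\mathcal Y$ is convex and $\ell$ is convex in $a$. Put
$$L(f;x,y)=\int\ell(x,a,y)\,f(x,da),\qquad \mathcal R(f)=\mathbb E[L(f;X,Y)],$$
and let $L_i(f)=L(f;X_i,Y_i)$ and $\hat{\mathcal R}=\frac1n\sum_iL_i$. We write $\mathbb Q[\phi]=\int\phi\,d\mathbb Q$.

Two standard properties of the KL divergence will be used. It does not increase under measurable pushforwards. Moreover, for bounded measurable $\phi$,
$$\log\mathbb P_H[e^\phi]=\max_{\mathbb Q}\big(\mathbb Q[\phi]-D_{\rm KL}(\mathbb Q\|\mathbb P_H)\big),\tag{1}$$
with the maximum at $d\mathbb Q/d\mathbb P_H\propto e^\phi$. We also need the Arsenin–Kunugui theorem.

**Theorem 1.1** (Kechris, 1995, Theorem 18.18). *Let $S$ be standard Borel and $T$ Polish. If $D\subset S\times T$ is Borel and all sections $D_s$ are $\sigma$-compact, then the projection of $D$ to $S$ is Borel.*

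For $\ell\le1$, a prior $\mathbb P_H$, a posterior $\mathbb Q$ and $s,\delta\in(0,1)$, define
$$\mathrm{Mc}_\delta(\mathbb Q,\mathbb P_H)=\mathbb Q[\hat{\mathcal R}]+\sqrt{\frac{D_{\rm KL}(\mathbb Q\|\mathbb P_H)+\log\frac n\delta+2}{2n-1}},$$
$$B_{s,\delta}(\mathbb Q,\mathbb P_H)=\frac1s\left(1-\exp\left(\frac{\sum_i\mathbb Q[\log(1-sL_i)]-D_{\rm KL}(\mathbb Q\|\mathbb P_H)-\log\frac1\delta}{n}\right)\right).$$
The first expression is McAllester's bound, as used by Beck and Ochs. The next lemma, proved in Appendix C, describes the second.

**Lemma 1.2.** *Let $\ell\le 1$ and let $\mathbb P_H$ be a prior on any hypothesis class.*

1. *With probability at least $1-\delta$, all $\mathbb Q$ satisfy $\mathbb Q[\mathcal R]\le B_{s,\delta}(\mathbb Q,\mathbb P_H)$.*
2. *With $Z(\mathbb P_H)=\mathbb P_H[\prod_i(1-sL_i)]$, the optimized bound is*
$$B^*(\mathbb P_H):=\min_{\mathbb Q}B_{s,\delta}(\mathbb Q,\mathbb P_H)=\frac{1-(\delta Z(\mathbb P_H))^{1/n}}{s}.$$
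3. *Let $s_j=1-e^{-\sqrt{8j/n}}$ and $\bar B_\delta=\min_{1\le j\le 2n}B_{s_j,\delta/(2n)}$. Then part 1 holds for $\bar B_\delta$, and $\bar B_\delta<\mathrm{Mc}_\delta$ whenever $\mathrm{Mc}_\delta\le1$.*

## 2. Problem Setup

We impose symmetry only on the mechanism that generates the labels.

**Assumption 2.1.** The conditional distribution of $Y$ given $X$ has an equivariant version $p$.

*Remark 2.2.* This holds in the model $Y=f^*(X,\Xi)$ of Beck and Ochs, where $f^*$ is equivariant in its first argument and $\Xi$ is independent noise. It also allows individual labels to be less symmetric than their inputs.

The loss must be invariant and mildly regular.

**Definition 2.3.** Let $\mathscr D$ consist of the invariant Borel sets $D\subset\mathcal X\times\mathcal Y\times\mathcal Y$ whose sections $\{a:(x,a,y)\in D\}$ are closed in $\mathcal Y$. A loss is *admissible* if it is $\sigma(\mathscr D)$-measurable.

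*Remark 2.4.* Admissible losses are invariant. Every invariant loss that is lower or upper semicontinuous in $a$ is admissible, since its sublevel or superlevel sets belong to $\mathscr D$. This includes the $0$-$1$ loss and all invariant losses on a finite label set. If the output action is trivial, every Borel loss $\ell(a,y)$ is admissible, because $\mathscr D$ contains $\mathcal X\times F\times F'$ for all closed $F,F'\subset\mathcal Y$.

The next section constructs the operator and treats the complexity term. Section 4 turns to the risk and to the bound as a whole.

## 3. Symmetry in the Hypothesis Class

The following condition takes the place of freeness and measurable representatives.

**Assumption 3.1.** There is an equivariant probability kernel $r$ from $\mathcal X$ to $\mathbb R^d$ such that, almost surely, $r(X)$ is not concentrated on an affine hyperplane.

*Remark 3.2.* Given Assumption 2.1, this holds in each of the following cases.

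- **Isometric outputs.** If every $A_g$ is orthogonal, take $r(x)=p(x)*\mathcal N(0,I)$. This covers all invariant tasks, permuted labels and Euclidean motions, for every input action.
- **Full-dimensional noise.** If almost surely $p(X)$ is not concentrated on a hyperplane, for instance because it has a density, take $r=p$.
- **Canonical poses.** If the output action is jointly measurable and $\pi:\mathcal X\to\mathcal G$ is measurable with $\pi(g\cdot x)=g\pi(x)$, take $r(x)=\pi(x)_*\mathcal N(0,I)$.

The assumption provides an input-dependent norm for which the action is isometric. This step is in the spirit of the classical reduction of cocycles to compact groups (see Zimmer, 1984).

**Lemma 3.3.** *Suppose Assumption 3.1 holds. There are an invariant Borel set $\mathcal X_0$ of full measure and a Borel map $M$ from $\mathcal X_0$ to the positive definite matrices such that the norms $|v|_x=(v^\top M(x)v)^{1/2}$ satisfy $|A_gv|_{g\cdot x}=|v|_x$ for all $g$, $v$ and $x\in\mathcal X_0$.*

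Let $\mathcal K$ be the space of predictors modulo $\mathbb P_X$-a.e. equality, with the separable metrizable topology of convergence in probability. Let $\mathcal K_{\rm sym}$ consist of the classes that contain an equivariant predictor. Lemma B.1 selects an exactly equivariant member of each such class in a jointly measurable way. We always use this member, so that $\mathcal K_{\rm sym}$ is a hypothesis class.

A *test function* is a bounded invariant Borel function $\psi:\mathcal X\times\mathbb R^d\to\mathbb R$ that is continuous in its second argument.

**Theorem 3.4.** *Suppose Assumptions 2.1 and 3.1 hold. For every predictor $f$ there is a unique $\mathcal Sf\in\mathcal K_{\rm sym}$ such that*
$$\mathbb E\int\psi(X,a)\,\mathcal Sf(X,da)=\mathbb E\int\psi(X,a)\,f(X,da)\tag{2}$$
*for all test functions $\psi$. The map $\mathcal S:\mathcal K\to\mathcal K_{\rm sym}$ is continuous and fixes every element of $\mathcal K_{\rm sym}$.*

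Both results are proved in Appendix B. By uniqueness, the *symmetrization operator* $\mathcal S$ depends only on $\mathbb P_X$ and the actions. It does not depend on $r$, the labels or the loss.

**Definition 3.5.** For convex $\mathcal Y$, the *averaging operator* $\mathcal A$ is defined by letting $\mathcal Af(x)$ be the mean of $\mathcal Sf(x)$. Where $\mathcal Sf(x)$ has no first moment, we set $\mathcal Af(x)=\mathcal Sf(x)$.

Taking means is a Borel operation that commutes with affine maps, so this defines an element $\mathcal Af\in\mathcal K_{\rm sym}$. It is deterministic whenever the means exist, in particular for bounded $\mathcal Y$.

**Corollary 3.6.** *Under the same assumptions, for $\mathcal T\in\{\mathcal S,\mathcal A\}$ and distributions $\mathbb Q,\mathbb P_H$ on $\mathcal H$,*
$$D_{\rm KL}(\mathcal T_*\mathbb Q\|\mathcal T_*\mathbb P_H)\le D_{\rm KL}(\mathbb Q\|\mathbb P_H).$$

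*Proof.* The map $\mathcal T:\mathcal H\to\mathcal K_{\rm sym}$ is measurable by Theorem 3.4 and Lemma B.1. ∎

## 4. Symmetry in the Data

Let $\mathscr O_n$ be the $\sigma$-algebra of events $\{(X_i,Y_i)_{i\le n}\in C\}$, where $C$ is Borel and invariant under the coordinatewise action of $\mathcal G^n$. It records the information in the sample that depends only on the orbits of the examples. Our main result is the following.

**Theorem 4.1.** *Suppose Assumptions 2.1 and 3.1 hold and $\ell$ is admissible. Let $\mathcal T\in\{\mathcal S,\mathcal A\}$, where all statements about $\mathcal A$ require in addition that $\ell$ is convex.*

1. *Every distribution $\mathbb Q$ on $\mathcal H$ satisfies*
$$\mathcal S_*\mathbb Q[\mathcal R]=\mathbb Q[\mathcal R]\qquad\text{and}\qquad\mathcal A_*\mathbb Q[\mathcal R]\le\mathbb Q[\mathcal R].\tag{3}$$
2. *For every $f$, the function $L(\mathcal Tf;\cdot,\cdot)$ is constant on orbits, and almost surely*
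$$L_1(\mathcal Sf)=\mathbb E[L_1(f)\mid\mathscr O_1].\tag{4}$$

*Now let $\ell\le1$, let $\mathbb P_H$ be a prior on $\mathcal H$, and fix $s,\delta\in(0,1)$.*

3. *With probability at least $1-\delta$, all $\mathbb Q$ satisfy*
$$\mathcal T_*\mathbb Q[\mathcal R]\le B_{s,\delta}(\mathcal T_*\mathbb Q,\mathcal T_*\mathbb P_H).\tag{5}$$
*The same statement holds with $\bar B_\delta$ or $\mathrm{Mc}_\delta$ in place of $B_{s,\delta}$.*
4. *Almost surely, the optimized bounds satisfy*
$$\big(1-sB^*(\mathcal S_*\mathbb P_H)\big)^n=\mathbb E\big[(1-sB^*(\mathbb P_H))^n\,\big|\,\mathscr O_n\big],\tag{6}$$
$$B^*(\mathcal A_*\mathbb P_H)\le B^*(\mathcal S_*\mathbb P_H)\le\mathbb E[B^*(\mathbb P_H)\mid\mathscr O_n].\tag{7}$$
*For $n\ge2$, we have $\mathbb E B^*(\mathcal S_*\mathbb P_H)<\mathbb E B^*(\mathbb P_H)$ unless the two bounds agree almost surely. Moreover, for all $t>0$,*
$$\mathbb P\big(B^*(\mathbb P_H)\le B^*(\mathcal T_*\mathbb P_H)-t\big)\le(1+st)^{-n}.\tag{8}$$

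*Proof.* See Appendix A. ∎

*Remark 4.2.* By part 2, each example may be replaced by any point of its orbit without changing the empirical risk or the bound. By (3), the bound (5) with $\mathcal T=\mathcal S$ also certifies the risk of the original posterior.

Part 4 compares complete bounds. Every learning algorithm that uses $B_{s,\delta}$ with the prior $\mathbb P_H$ obtains at least $B^*(\mathbb P_H)$. The symmetrized prior does at least as well on average, and by (8) the probability that it loses by a fixed margin is exponentially small. One prior $\mathcal S_*\mathbb P_H$ achieves this for all admissible losses, all equivariant label mechanisms, and all $n,s,\delta$.

Curvature of the loss makes the gain in risk explicit.

**Corollary 4.3.** *Suppose Assumption 2.1 holds, the output action is isometric, and $\ell$ is admissible. Let $\mathcal Y$ be convex and let $\ell(x,a,y)-\frac m2|a|^2$ be convex in $a$ for some $m>0$. For every function $f$ of finite risk, $\mathcal Af(X)$ is almost surely a point prediction, and*
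$$\mathcal R(\mathcal Af)\le\mathcal R(f)-\frac m2\,\mathbb E|f(X)-\mathcal Af(X)|^2.$$
*Equality holds for the squared loss with $m=2$.*

This extends the identity of Elesedy & Zaidi (2021) to all groups and input distributions. The next result shows that Assumption 3.1 is exactly what is needed. Both are proved in Appendix A.

**Theorem 4.4.** *Suppose Assumption 2.1 holds. The following are equivalent.*

1. *Assumption 3.1 holds.*
2. *For every admissible loss and every predictor $f$, some equivariant predictor has risk at most $\mathcal R(f)$.*

*If they fail, there is an admissible $\{0,1\}$-valued loss for which all equivariant predictors have risk $1$, while some function has risk less than $1$.*

### 4.1. Discussion of the Contribution

Theorem 4.1 contains Theorem 4.3 of Beck & Ochs (2026), even when their output action is not affine. In their setting, $\mathcal Y$ is an interval, the loss $\ell(a,y)$ is convex and invariant, and each input factors uniquely and measurably as $x=\pi(x)\cdot x_\varphi$ with a representative $x_\varphi$. Put
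$$\tilde Y=\pi(X)^{-1}\cdot Y,\qquad\tilde f(x)=\pi(x)^{-1}\cdot f(x).$$
Then $\ell(\tilde f(X),\tilde Y)=\ell(f(X),Y)$, and the law of $\tilde Y$ given $X=x$ is $p(x_\varphi)$. The transformed problem therefore satisfies our assumptions with the trivial output action.

Test functions now depend on $x$ only through $x_\varphi$. By uniqueness in Theorem 3.4, $\mathcal S\tilde f(x)$ is the conditional law of $\tilde f(X)$ given $X_\varphi=x_\varphi$. If $\kappa$ is the conditional law of $\pi(X)$ given $X_\varphi$, we obtain
$$\pi(x)\cdot\mathcal A\tilde f(x)=\pi(x)\cdot\int g^{-1}\cdot f(g\cdot x_\varphi)\,\kappa(x_\varphi,dg)$$
for almost every $x$ at which the integral exists. This is their operator.

Parts 1 and 2 give their three statements on risks, and part 3 with $\mathrm{Mc}_\delta$ gives their bound. Our identification of a.e. equal hypotheses is harmless here. It can only lower the divergence, and by Fubini's theorem it almost surely preserves the empirical risk of all posteriors with finite divergence. By Lemma 1.2, the version with $\bar B_\delta$ is strictly smaller than their bound whenever theirs is at most $1$.

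Some limitations remain. Like their operator, ours depends on $\mathbb P_X$ and may lead out of $\mathcal H$. Knowledge of $\mathbb P_X$ is unnecessary for a prior on equivariant predictors, since $\mathcal S$ fixes these. The comparison in part 4 is for a value of $s$ chosen in advance. The loss constructed in Theorem 4.4 may depend on the input, although Example 5.3 shows a failure with an ordinary convex loss.

## 5. Analytical Examples

**Example 5.1 (Averaging can worsen McAllester's bound).** Let $\mathcal G=\mathbb Z/2\mathbb Z$ act on $\mathcal X=\{0,1\}$ by addition and trivially on $\mathcal Y=[0,1]$. Let $X$ be uniform, $Y=0$ and $\ell=|a-y|$. Take the uniform prior on $f_0(x)=x$ and $f_1(x)=1-x$. Both functions average to $1/2$, so every posterior satisfies
$$\mathrm{Mc}_\delta(\mathcal A_*\mathbb Q,\mathcal A_*\mathbb P_H)=\mathrm{Mc}_\delta(\mathbb P_H,\mathbb P_H).$$
For odd $n$, the empirical risks of $f_0$ and $f_1$ differ by at least $1/n$. Starting from $\mathbb P_H$, move mass $\varepsilon$ to the better function. This lowers the empirical term by at least $\varepsilon/n$ and raises the complexity term by $O(\varepsilon^2)$. Thus, on every sample, the optimized McAllester bound is strictly smaller *before* averaging. In contrast, $B^*$ obeys (7). Here the true risk is $1/2$, and
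$$B^*(\mathcal A_*\mathbb P_H)=\frac{1-\delta^{1/n}(1-s/2)}s\le\frac12+\frac{\log(1/\delta)}{sn}.$$

**Example 5.2 (Non-convex losses need randomization).** Keep these inputs, and take $\mathcal Y=\{0,1\}$ with the $0$-$1$ loss. The function $f_0$ has risk $1/2$ both for $Y=0$ and for $Y=1$. Every invariant function has risk $1$ in one of these cases. Hence no label-independent operator with deterministic outputs can replace $\mathcal S$.

**Example 5.3 (Freeness and convexity do not suffice).** Let $\mathbb Z$ act freely on the circle by an irrational rotation, with $X$ uniform. Let it act on $\mathcal Y=\mathbb R^4$ by
$$k\cdot a=a+k\,\sigma(a)e_4,\qquad\sigma(a)=a_1+a_2+a_3-1.$$
Let $Y$ be independent of $X$ and uniform on the fixed points $e_1,e_2,e_3$. The loss $\sum_{i\le3}|a_i-y_i|$ is convex and invariant, and the zero predictor has risk $1$.

The random prediction $a$ of an equivariant predictor has an invariant law, because $\mathbb P_X$ is invariant. Hence $a_4/k$ and $a_4/k+\sigma(a)$ have the same law. Letting $k\to\infty$ gives $\sigma(a)=0$ almost surely. The expected loss of such a prediction is
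$$\sum_{i\le3}\Big(\frac23|a_i|+\frac13|1-a_i|\Big)\ge\sum_{i\le3}\frac{1+a_i}3=\frac43.$$

## 6. Conclusion

For affine output actions, we have determined exactly when predictors can be made equivariant without increasing any admissible risk. In that case, a single operator preserves all these risks, does not increase the KL divergence, and improves the optimized bound in conditional expectation. Estimating this operator from unlabeled inputs and treating infinite-dimensional outputs are natural next steps.

## A. Appendix: Proofs of the Main Results

We first extend (2) from test functions to admissible losses. We then deduce Theorem 4.1 and Corollary 4.3, and finally prove necessity. Lemma 3.3 and Theorem 3.4, which we use here, are proved independently in Appendix B.

**Lemma A.1.** *Suppose Assumptions 2.1 and 3.1 hold. Then $\mathcal R(\mathcal Sf)=\mathcal R(f)$ for every admissible loss and every predictor $f$.*

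*Proof.* For a predictor $h$, put $\Lambda_h(dx,da,dy)=\mathbb P_X(dx)\,h(x,da)\,p(x,dy)$, so that $\mathcal R(h)=\Lambda_h[\ell]$. Since $\mathscr D$ is a $\pi$-system, it suffices to show that the probability measures $\Lambda_f$ and $\Lambda_{\mathcal Sf}$ agree on each $D\in\mathscr D$.

On $\mathcal X_0\times\mathbb R^d\times\mathcal Y$, define
$$\Delta(x,a,y)=\inf\{|a-b|_x:(x,b,y)\in D\},\qquad\inf\emptyset=\infty.$$
The set $\{\Delta<t\}$ is the projection of the Borel set
$$\{(x,a,y,b):(x,b,y)\in D,\ |a-b|_x<t\}.$$
Its $b$-sections are locally closed in $\mathbb R^d$, hence $\sigma$-compact. Thus $\Delta$ is Borel by Theorem 1.1. It is invariant by Lemma 3.3.

The functions $\phi_k=(1-k\Delta)_+$ are invariant and continuous in $a$. On $\mathcal X_0\times\mathcal Y\times\mathcal Y$ they decrease to $\mathbf 1_D$, since the sections of $D$ are closed in $\mathcal Y$. By equivariance of $p$ and dominated convergence,
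$$\psi_k(x,a)=\int\phi_k(x,a,y)\,p(x,dy),$$
extended by zero outside $\mathcal X_0$, is a test function. Hence (2) gives $\Lambda_{\mathcal Sf}[\phi_k]=\Lambda_f[\phi_k]$. Let $k\to\infty$. ∎

**Proof of Theorem 4.1.**

*Part 1.* The equality follows by integrating Lemma A.1 against $\mathbb Q$. For a convex loss, Jensen's inequality on the convex set $\mathcal Y\subset\mathbb R^d$ gives, for each $f$,
$$L(\mathcal Af;x,y)\le L(\mathcal Sf;x,y)\quad\text{for almost every $x$ and every $y$}.\tag{9}$$
Integrating proves the inequality.

*Part 2.* If $h$ is equivariant, then
$$L(h;g\cdot x,g\cdot y)=\int\ell(g\cdot x,g\cdot a,g\cdot y)\,h(x,da)=L(h;x,y).$$
For an invariant Borel set $C\subset\mathcal X\times\mathcal Y$, the set $\{(x,a,y):(x,y)\in C\}$ belongs to $\mathscr D$. Therefore $\mathbf 1_C(x,y)\ell(x,a,y)$ is admissible, and Lemma A.1 gives
$$\mathbb E[\mathbf 1_C(X,Y)L(\mathcal Sf;X,Y)]=\mathbb E[\mathbf 1_C(X,Y)L(f;X,Y)].\tag{10}$$
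These two identities prove (4).

*Part 3.* Apply Lemma 1.2 to the class $\mathcal K_{\rm sym}$ and the prior $\mathcal T_*\mathbb P_H$, which does not depend on the sample. The statement for $\mathrm{Mc}_\delta$ follows from that for $\bar B_\delta$ when $\mathrm{Mc}_\delta\le1$, and is trivial otherwise.

*Part 4.* Fix $f$ and an event $O\in\mathscr O_n$, given by a $\mathcal G^n$-invariant Borel set. If all examples except the $i$-th are fixed, the resulting section of this set is invariant. By independence, Fubini's theorem and (10), we may therefore replace $f$ by $\mathcal Sf$ in one factor at a time to obtain
$$\mathbb E\Big[\mathbf 1_O\prod_i(1-sL_i(f))\Big]=\mathbb E\Big[\mathbf 1_O\prod_i(1-sL_i(\mathcal Sf))\Big].$$
Integrate against $\mathbb P_H$. By part 2, $Z(\mathcal S_*\mathbb P_H)$ is $\mathscr O_n$-measurable, so
$$Z(\mathcal S_*\mathbb P_H)=\mathbb E[Z(\mathbb P_H)\mid\mathscr O_n].$$
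Since $(1-sB^*)^n=\delta Z$, this is (6).

The map $z\mapsto(1-(\delta z)^{1/n})/s$ is decreasing and convex, and strictly convex for $n\ge2$. Conditional Jensen's inequality gives the second inequality in (7) and the claim on strictness. For convex losses, (9) and Fubini's theorem give $Z(\mathcal A_*\mathbb P_H)\ge Z(\mathcal S_*\mathbb P_H)$ almost surely. This is the first inequality in (7).

It now suffices to prove (8) for $\mathcal T=\mathcal S$. Put $w=1-sB^*(\mathcal S_*\mathbb P_H)\in(0,1]$. On the event in (8),
$$1-sB^*(\mathbb P_H)\ge w+st\ge w(1+st).$$
By (6), the variable $(1-sB^*(\mathbb P_H))^n/w^n$ has expectation $1$. Markov's inequality completes the proof. ∎

**Proof of Corollary 4.3.** Assumption 3.1 holds by Remark 3.2. By Lemma A.1, $L(\mathcal Sf;X,Y)$ is almost surely finite. The convex function $\ell(x,\cdot,y)-\frac m2|\cdot|^2$ has an affine minorant, so $\mathcal Sf(x)$ has a finite second moment on a set of full measure. This set is invariant. On it, let $b(x)$ be the mean of $\mathcal Sf(x)$, which equals $\mathcal Af(x)$ almost everywhere.

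Jensen's inequality for $a\mapsto\ell(x,a,y)-\frac m2|a-b(x)|^2$ gives
$$\ell(x,b(x),y)+\frac m2\int|a-b(x)|^2\,\mathcal Sf(x,da)\le L(\mathcal Sf;x,y),$$
with equality for the squared loss and $m=2$. The loss $|a-b(x)|^2$, extended by zero, is admissible because $b$ is equivariant and the action is isometric. Take expectations and apply Lemma A.1 to this loss and to $\ell$. ∎

**Proof of Theorem 4.4.** Lemma A.1 shows that 1 implies 2. Now suppose that Assumption 3.1 fails.

For a kernel $q$ from $\mathcal X$ to $\mathbb R^d$, let $W_q(x)$ be the smallest affine subspace of full $q(x)$-measure. Its measurability is checked at the start of Appendix B. Let $d^*$ be the supremum of $\mathbb E\dim W_q(X)$ over all equivariant $q$. There is at least one such kernel, namely $p$. Choose equivariant $q_k$ approaching the supremum, and put $q=\sum_{k\ge1}2^{-k}q_k$. Since $W_q(x)$ contains every $W_{q_k}(x)$, the kernel $q$ attains $d^*$.

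Let $h$ be an equivariant predictor. The subspace $W_{(q+h)/2}(x)$ contains both $W_q(x)$ and $W_h(x)$, and its expected dimension is at most $d^*$. It therefore equals $W_q(x)$ almost everywhere, so $W_h(X)\subset W_q(X)$ almost surely. Hence $\mathcal R(h)=1$ for the loss
$$\ell(x,a,y)=\mathbf 1\{a\in W_q(x)\}.$$
This loss is admissible, because $W_q(x)$ is closed and $W_q(g\cdot x)=g\cdot W_q(x)$.

Choose affinely independent points $y_0,\dots,y_d\in\mathcal Y$. Let $f(x)$ be the first of them outside $W_q(x)$, or $y_0$ if there is none. Then $\mathcal R(f)=\mathbb P(W_q(X)=\mathbb R^d)$. This is less than $1$, because Assumption 3.1 fails. ∎

## B. Appendix: Construction and Properties of the Symmetrization Operator

We begin with a measurability observation. For a kernel $q$ from $\mathcal X$ to $\mathbb R^d$, put $\hat a=(1,a)$ and
$$\Sigma_q(x)=\int\hat a\hat a^\top e^{-|a|^2}\,q(x,da).$$
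This matrix is Borel in $x$. Its null space consists of the affine functionals that vanish $q(x)$-almost everywhere. Thus the smallest affine subspace $W_q(x)$ of full measure has dimension $\operatorname{rank}\Sigma_q(x)-1$. It contains $a$ exactly when $\Sigma_q(x)+\hat a\hat a^\top$ and $\Sigma_q(x)$ have equal rank. Consequently, $\dim W_q$ and $\{(x,a):a\in W_q(x)\}$ are Borel.

**Proof of Lemma 3.3.** The set $\mathcal X_0=\{x:W_r(x)=\mathbb R^d\}$ is invariant, Borel and of full measure. For $x\in\mathcal X_0$, define
$$\chi_x(\theta)=\iint\min\{1,|\theta^\top(a-b)|\}\,r(x,da)\,r(x,db).$$
This function is jointly Borel, continuous in $\theta$, and non-decreasing along rays. It vanishes exactly at $\theta=0$. Hence $K_m(x)=\{\theta:\chi_x(\theta)<1/m\}$ is an open neighborhood of $0$, and it is bounded once $1/m\le\min_{|\theta|=1}\chi_x(\theta)$.

Let $m(x)$ be the least positive integer for which $K_m(x)$ is bounded. This is a Borel function, because boundedness of an open set can be tested on rational points. Let $M(x)$ be the second moment matrix of the uniform distribution on $K_{m(x)}(x)$. It is positive definite, and it is Borel by Fubini's theorem.

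Equivariance of $r$ gives $\chi_{g\cdot x}(\theta)=\chi_x(A_g^\top\theta)$. Therefore $K_m(g\cdot x)=A_g^{-\top}K_m(x)$ and $m(g\cdot x)=m(x)$. It follows that $M(g\cdot x)=A_g^{-\top}M(x)A_g^{-1}$, which is the claim. ∎

The next lemma makes the pushforward measures in the main text well defined.

**Lemma B.1.** *A jointly measurable family of predictors induces a measurable map into $\mathcal K$. Under Assumption 2.1, one can select an equivariant member of each class $h\in\mathcal K_{\rm sym}$ so that evaluation is jointly measurable on $\mathcal K_{\rm sym}\times\mathcal X$.*

*Proof.* Let $\rho\le1$ be a complete metric for $\mathcal P(\mathcal Y)$, and metrize $\mathcal K$ by $\bar\rho(f,h)=\mathbb E\rho(f(X),h(X))$. For a jointly measurable family, the distance to any fixed $h$ is measurable by Fubini's theorem. Separability gives the first claim.

Choose equivariant predictors $h_1,h_2,\dots$ whose classes are dense in $\mathcal K_{\rm sym}$. Let $j_k(h)$ be the least $j$ with $\bar\rho(h_j,h)<2^{-k}$. Select the predictor that equals $\lim_kh_{j_k(h)}(x)$ where this limit exists, and $h_1(x)$ elsewhere. It is jointly measurable in $(h,x)$. It belongs to the class $h$ because the errors are summable. Each $g_*$ is a homeomorphism of $\mathcal P(\mathcal Y)$, so the set of convergence is invariant and the selected predictor is equivariant. ∎

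**Proof of Theorem 3.4.** We work on $\mathcal X_0$ and use the output coordinate $u=M(x)^{1/2}a$ over each input $x$. Kernels and test functions are transported to these coordinates and keep their names. By Lemma 3.3, $g$ now sends $(x,u)$ to $(g\cdot x,\alpha_{g,x}u)$, where $\alpha_{g,x}$ is a Euclidean isometry.

*Step 1: Embedding.* Let $V=L^2(\mathbb R^d)$ and let $\gamma$ be the standard Gaussian density. For a measure $\nu$ of mass at most $1$, put $J\nu=\gamma*\nu\in V$. This is a Gaussian kernel mean embedding (Sriperumbudur et al., 2010). It is injective because the Fourier transform of $\gamma$ has no zeros. For $v\in V$,
$$\langle J\nu,v\rangle=\nu[\gamma*v],\qquad\gamma*v\in C_0(\mathbb R^d).\tag{11}$$

The measures of mass at most $1$ form a vaguely compact set. By (11), $J$ is a homeomorphism from this set onto its image $C$ with the weak topology. Thus $C$ is convex, bounded and norm closed, and $J^{-1}$ is continuous from the norm topology to the vague topology. On probability measures, $J$ turns weak convergence into norm convergence, since
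$$\langle J\nu,J\nu'\rangle=\iint(\gamma*\gamma)(u-u')\,\nu(du)\,\nu'(du').$$

The operators $U_{g,x}v=v\circ\alpha_{g,x}^{-1}$ are unitary. They commute with convolution by radial functions, and $J((\alpha_{g,x})_*\nu)=U_{g,x}J\nu$. In particular, they map $C$ onto itself, so they commute with the nearest-point map $P_C:V\to C$.

*Step 2: Projection.* Call a Borel map $F:\mathcal X_0\to V$ equivariant if $F(g\cdot x)=U_{g,x}F(x)$ for all $g,x$. Let $E\subset L^2(\mathbb P_X;V)$ be the subspace of classes with an equivariant member. This subspace is closed. Indeed, a convergent sequence of equivariant maps has an almost everywhere convergent subsequence. Its set of convergence is invariant, and its limit, extended by zero, is equivariant. Let $\Pi$ be the orthogonal projection onto $E$.

Put $F(x)=J(f(x))$ and let $\bar F$ be an equivariant member of $\Pi F$. Then $P_C\bar F$ is bounded and equivariant. Since $F(x)\in C$ and $P_C$ is $1$-Lipschitz,
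$$\|P_C\bar F(x)-F(x)\|\le\|\bar F(x)-F(x)\|.$$
The nearest point to $F$ in $E$ is unique, so $P_C\bar F=\bar F$ almost everywhere. Hence
$$h(x)=J^{-1}(P_C\bar F(x))$$
is an equivariant kernel of mass at most $1$, and $Jh=\Pi F$.

*Step 3: Square-integrable test functions.* Let $\psi$ be a test function whose sections $\psi_x=\psi(x,\cdot)$ satisfy $\sup_x\|\psi_x\|_V<\infty$. Choose a real radial Schwartz function $\eta$ with integral $1$ and compactly supported Fourier transform, and put $\eta_k(u)=k^d\eta(ku)$. Dividing Fourier transforms gives real radial Schwartz functions $\zeta_k$ with $\gamma*\zeta_k=\eta_k$.

The map $x\mapsto\zeta_k*\psi_x$ is bounded in $V$ and equivariant. It is weakly measurable by Fubini's theorem, hence Borel because $V$ is separable. It therefore lies in $E$ and is orthogonal to $F-\Pi F$. By (11), this says that
$$\mathbb E\,h(X)[\eta_k*\psi_X]=\mathbb E\,f(X)[\eta_k*\psi_X].$$
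As $k\to\infty$, the functions $\eta_k*\psi_x$ converge pointwise to $\psi_x$, and they are bounded by $\|\eta\|_1\|\psi\|_\infty$. Dominated convergence gives
$$\mathbb E\,h(X)[\psi_X]=\mathbb E\,f(X)[\psi_X].\tag{12}$$

*Step 4: All test functions.* The cutoffs
$$c_m(x,u)=\int e^{-|u-v|^2/m}\,r(x,dv)$$
are test functions with values in $[0,1]$ that increase pointwise to $1$. They satisfy $\int c_m^2\,du\le\int c_m\,du=(\pi m)^{d/2}$. For an arbitrary test function $\psi$, apply Step 3 to $c_m\psi$ and let $m\to\infty$. This proves (12) in general. Taking $\psi=1$ shows that $h(X)$ almost surely has mass $1$.

*Step 5: Values in $\mathcal Y$.* For this step, return to the original coordinates. If $N\subset\mathbb R^d$ is closed and invariant, then $(1-k\inf_{b\in N}|a-b|_x)_+$ is a test function. It is Borel because the infimum can be taken over a countable dense subset of $N$. Letting $k\to\infty$ in (12) gives $\mathbb E\,h(X,N)=\mathbb E\,f(X,N)$.

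Apply this to the closed invariant sets $\overline{\mathcal Y}$ and $\overline{\mathcal Y}\setminus\mathcal Y$. It follows that the invariant Borel set $\{x\in\mathcal X_0:h(x,\mathcal Y)=1\}$ has full measure. Define $\mathcal Sf$ to be $h$ on this set and $p$ elsewhere. This is an equivariant predictor satisfying (2).

*Step 6: Uniqueness.* Let $h'$ be another equivariant predictor satisfying (2), and put $\Psi=Jh-Jh'$. This map is bounded and equivariant, so $\psi_x=\gamma*\Psi(x)$, extended by zero outside $\mathcal X_0$, is a test function. By (11),
$$0=\mathbb E\big[h(X)[\psi_X]-h'(X)[\psi_X]\big]=\mathbb E\|\Psi(X)\|^2.$$
Thus $h'=h$ almost everywhere. In particular, $\mathcal S$ fixes equivariant predictors.

*Step 7: Continuity.* Let $f_k\to f$ in $\mathcal K$. By Step 1 and bounded convergence, $Jf_k\to Jf$ in $L^2(\mathbb P_X;V)$. Applying $\Pi$ gives $J\mathcal Sf_k\to J\mathcal Sf$ in the same space. Every subsequence therefore has a further subsequence along which $\mathcal Sf_k(x)\to\mathcal Sf(x)$ vaguely for almost every $x$. All these measures are probabilities concentrated on $\mathcal Y$, so the convergence holds in $\mathcal P(\mathcal Y)$. Hence $\mathcal Sf_k\to\mathcal Sf$ in $\mathcal K$. ∎

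## C. Appendix: Proof of Lemma 1.2

*Part 1.* By independence and Fubini's theorem, $\mathbb P_H\big[\prod_i\frac{1-sL_i}{1-s\mathcal R}\big]$ has expectation $1$. It is therefore at most $1/\delta$ with probability at least $1-\delta$. On this event, (1) and Jensen's inequality give, for all $\mathbb Q$,
$$\sum_i\mathbb Q[\log(1-sL_i)]-D_{\rm KL}(\mathbb Q\|\mathbb P_H)-\log\tfrac1\delta\le n\,\mathbb Q[\log(1-s\mathcal R)]\le n\log(1-s\mathbb Q[\mathcal R]).$$
Rearranging proves the claim.

*Part 2.* Apply (1) to $\phi=\sum_i\log(1-sL_i)$.

*Part 3.* Validity follows from a union bound. Suppose that $\mathrm{Mc}_\delta(\mathbb Q,\mathbb P_H)\le1$, and put $j=\lceil D_{\rm KL}(\mathbb Q\|\mathbb P_H)+\log(2n/\delta)\rceil$. Then
$$1\le j<D_{\rm KL}(\mathbb Q\|\mathbb P_H)+\log(n/\delta)+2\le2n-1.$$
Let $\lambda=\sqrt{8j/n}$ and $t=\mathbb Q[\hat{\mathcal R}]+j/(n\lambda)$. By concavity, $\log(1-s_jz)\ge-\lambda z$ on $[0,1]$, so
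$$B_{s_j,\delta/(2n)}(\mathbb Q,\mathbb P_H)\le q:=\frac{1-e^{-\lambda t}}{1-e^{-\lambda}}.$$
If $t\le1$, then $q\in[0,1]$, and Hoeffding's lemma for a Bernoulli variable with mean $q$ gives $e^{-\lambda t}=1-s_jq\le e^{-\lambda q+\lambda^2/8}$. If $t>1$, concavity in $t$ gives $q\le t$. In both cases,
$$q\le t+\frac\lambda8=\mathbb Q[\hat{\mathcal R}]+\sqrt{\frac j{2n}}<\mathrm{Mc}_\delta(\mathbb Q,\mathbb P_H).\qquad∎$$
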